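# THE EXACT COST OF ESTIMATING A HAZARD RATE ON THE WHOLE HALF-LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a hazard rate on the whole half-line from right-censored data, for the survival-weighted quadratic risk used by Brunel and Comte. We assume only that the $s$-th derivative of the hazard rate is bounded in the same weighted norm and that the time scale is fixed. The minimax risk is then equivalent to Pinsker's bound with $n$ replaced by $n/\log n$. We also determine the local minimax risk around smooth laws satisfying a von Mises condition, under arbitrary censoring. There, $\log n$ is replaced by an explicit truncated cumulative hazard. One estimator attains all these constants. It selects its kernel, its bandwidth and its range from the data, and needs no stability condition.

**Keywords.** Adaptive estimation. Extreme value index. Hazard rate. Non compact support. Pinsker constant. Right censoring.

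## 1. Introduction

We observe $n$ independent copies $(Z_i,\delta_i)$ of
$$Z=X\wedge C,\qquad \delta=\mathbf 1_{\{X\le C\}}. \tag{1}$$
The lifetime $X\ge0$ has density $f$ and survival function $S$. The censoring time $C\in[0,\infty]$ is independent of $X$ and has survival function $S_C$. The target is the hazard rate $\lambda=f/S$, and the loss is
$$\|\tilde\lambda-\lambda\|_{S_Z}^2=\int_0^\infty(\tilde\lambda-\lambda)^2S_Z,\qquad S_Z=S\,S_C. \tag{2}$$

On a compact interval where $S_Z$ is bounded below, the problem is well understood. Ramlau-Hansen (1983) smooths the Nelson-Aalen estimator with a kernel, Müller and Wang (1994) treat the boundaries, and Breuil and Kaakaï (2025) select the bandwidth of associated kernels. Huber and MacGibbon (2004) give lower bounds. Plancade (2011) and Comte *et al.* (2011) reach the rate $n^{-2s/(2s+1)}$ adaptively, with a least squares contrast whose natural loss is (2). Efromovich (2016, 2024) obtains sharp constants at this rate, in the spirit of Pinsker (1980); they involve a finite coefficient of difficulty of the form $\int\lambda/S_Z$. Hellinger-type losses are studied by Baraud and Birgé (2009).

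Brunel and Comte (2021) removed the compactness assumption for the loss (2). They bound the risk of least squares on a fixed space, under a stability condition on its Gram matrix, with the Laguerre basis in view. They conjecture that their variance term is generally linear in the dimension, as on a compact set, and they leave open the selection of the model and of the range. The underlying question is what it costs to estimate on all of $\mathbb R^+$. To our knowledge, the optimal rate was not known. For the related problem of estimating the score of a log-concave density, tails included, Lewis *et al.* (2025) obtain rates up to logarithmic factors.

In this work we answer the question, constant included. Over the Sobolev ball $\|\lambda^{(s)}\|_{S_Z}\le R$, the minimax risk is equivalent to
$$P_s\,R^{2/(2s+1)}\Big(\frac{\log n}{n}\Big)^{2s/(2s+1)},$$
where $P_s$ is Pinsker's constant. We assume no bound on $\lambda$, no moment condition and no regularity of the censoring.

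The logarithm has a simple origin. For the loss (2), a smoother with bandwidth $h$ has variance of order $\int\lambda/(nh)$. This integral diverges on the half-line, but at most about $\log n$ units of cumulative hazard elapse before the sample is exhausted. The difficulty is that $\lambda$ may be polynomially large in $n$ where the last individuals are at risk, and that the weight is unknown, possibly discontinuous, and dependent on $\lambda$. Our main tool is a self-bounding inequality (Lemma 2.1): a large hazard depletes its own weight, which forces $\lambda^{2s+1}S_Z$ to be bounded.

Section 2 states the global and local minimax theorems, with examples. It also shows that Laguerre estimators obeying a stability condition have at best a logarithmic rate on our classes, and that the linearity conjecture fails for light tails. Section 3 defines the adaptive estimator. Section 4 concludes, and the proofs are in Section 5.

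## 2. Minimax risk in presence of right censoring

We write $\Lambda(x)=\int_0^x\lambda$ and $\tau=\sup\{x:S_Z(x)>0\}$. The unweighted $\mathbb L^2$-norm is $\|\cdot\|$. A bound on $\|u^{(s)}\|_{S_Z}$ includes the requirement that $u^{(s-1)}$ be absolutely continuous on compact subsets of $[0,\tau)$. For an integer $s\ge1$, set
$$\alpha=\frac1{2s+1},\qquad r=1-\alpha,\qquad c_s=\frac{s}{\pi(s+1)(2s+1)},\qquad P_s=(2s+1)c_s^{\,r}.$$
For a family $\mathcal F$ of models, let $\mathcal R_n(\mathcal F)=\inf_{\tilde\lambda}\sup_{\mathcal F}\mathbb E\|\tilde\lambda-\lambda\|_{S_Z}^2$, the infimum being over all estimators.

### 2.1. Definition of the classes

For $R>0$ and $a\in(0,1)$, let
$$\mathcal W_s(R,a)=\big\{(\lambda,S_C):\ \|\lambda^{(s)}\|_{S_Z}\le R,\ \ S_Z(a)\ge a\big\}.$$
The second condition fixes the time scale. The loss has the dimension of an inverse time, so such a condition is needed even for constant hazards. The class contains unbounded hazard rates, but their growth is automatically controlled.

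**Lemma 2.1.** *There is $c_*=c_*(s,R,a)$ such that $\lambda\le c_*S_Z^{-\alpha}$ on $[0,\tau)$, for every element of $\mathcal W_s(R,a)$.*

### 2.2. Global and local minimax risks

**Theorem 2.1.** *For every integer $s\ge1$, every $R>0$ and every $a\in(0,1)$,*
$$\mathcal R_n(\mathcal W_s(R,a))=(1+o(1))\,P_sR^{2\alpha}\Big(\frac{\log n}n\Big)^{r}.$$
*The same equivalent holds if $S_C$ is fixed and known, provided that $S_C>0$ on $\mathbb R^+$ and $S_C(a)>a$. In particular, it holds without censoring. It is attained by the estimator $\hat\lambda$ of Section 3, which does not depend on $s$, $R$, $a$ or $S_C$.*

The next result gives the cost for a given law. Let $\lambda_0,f_0,S_0,\Lambda_0$ refer to a lifetime with right endpoint $\tau_0\le\infty$. We assume that $\lambda_0$ is positive and continuously differentiable near $\tau_0$, and that
$$\int_0^{\tau_0}(\lambda_0^{(s)})^2S_0<\infty,\qquad \lim_{x\uparrow\tau_0}(1/\lambda_0)'(x)=\xi\in(-\alpha,\infty). \tag{3}$$
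The second part of (3) is the von Mises condition, and $\xi$ is the extreme value index (de Haan and Ferreira, 2006). Fix any $S_C$ such that $\int f_0S_C>0$. For $\rho\in(0,1/2]$, define
$$\mathcal V_s(R,\rho)=\big\{\lambda:\ |f-f_0|\le\rho f_0,\ \ \|(\lambda-\lambda_0)^{(s)}\|_{S_Z}\le R\big\},$$
$$H_n=\int\lambda_0\,\mathbf 1_{\{f_0S_C\ge n^{-r}\}}.$$

**Theorem 2.2.** *Under (3),*
$$(1-o(1))P_sR^{2\alpha}\Big(\frac{H_n}n\Big)^r\le\mathcal R_n(\mathcal V_s(R,\rho))\le(1+o(1))P_sR^{2\alpha}\Big(\frac{H_n+2\rho}n\Big)^r .$$
*The upper bound is attained by the same estimator $\hat\lambda$.*

The two bounds match for every $\rho$ if $H_n\to\infty$. Otherwise they match as $\rho\to0$.

### 2.3. Specific cases

If follow-up ends at $\tau<\tau_0$, then $H_n\to\Lambda_0(\tau)$. The classical rate $n^{-r}$ is recovered, and $\hat\lambda$ pays no logarithm.

Suppose instead that $S_C=S_0^{\gamma+o(1)}$ at $\tau_0$, with $\gamma\ge0$. Condition (3) gives $\lambda_0=S_0^{\xi+o(1)}$, so that $f_0S_C=e^{-(1+\xi+\gamma+o(1))\Lambda_0}$ and
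$$H_n\sim\frac{2s}{2s+1}\cdot\frac{\log n}{1+\xi+\gamma}. \tag{4}$$
The worst case of Theorem 2.1 corresponds to $\gamma=0$ and $\xi\downarrow-\alpha$.

The six families listed by Brunel and Comte (2021) are covered as follows, where $\nu$ is the shape parameter.

| Family | Condition (3) holds | $\xi$ |
|---|---|---|
| Exponential, Gompertz-Makeham, log-normal | for all $s$ | $0$ |
| Weibull, Gamma | if $\nu$ is an integer or $\nu>s+1/2$ | $0$ |
| Log-logistic | if $\nu$ is an integer or $\nu>s+1/2$ | $1/\nu$ |

### 2.4. Example of the Laguerre basis

Let $\mathcal S_m=\{P(x)e^{-x}:\deg P<m\}$ be the span of the first $m$ Laguerre functions, and let $\|t\|_n^2=n^{-1}\sum_i\int_0^{Z_i}t^2$. The empirical Gram matrix satisfies
$$\|\widehat\Psi_m^{-1}\|_{\rm op}=\sup_{t\in\mathcal S_m}\|t\|^2/\|t\|_n^2 .$$
Brunel and Comte require this quantity to be $O(n/\log n)$ in their theory, and at most $n^{5/2}$ in their simulations. At a fixed scale of the basis, every polynomial threshold is too restrictive.

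**Proposition 2.1.** *Let $\lambda_0=1$, $S_C=1$ and $p>0$. Suppose that $\tilde\lambda$ is either zero or belongs to a space $\mathcal S_{\hat m}$ with $\|\widehat\Psi_{\hat m}^{-1}\|_{\rm op}\le n^p$. Then, for large $n$, its maximal risk over $\mathcal V_s(R,\rho)$ is at least a positive constant times $(\log n)^{-2s}$.*

Their variance term is $\mathrm{Tr}_m/n$, where $\mathrm{Tr}_m=\sum_i\int e_i^2\lambda S_Z$ for any basis $(e_i)$ of $\mathcal S_m$ which is orthonormal for the weight $S_Z$. The conjecture that $\mathrm{Tr}_m$ is of order $m$ rests on experiments without censoring.

**Proposition 2.2.** *Without censoring,*
$$\mathrm{Tr}_m=\sup_{t\in\mathcal S_m}\frac{t(0)^2}{\|t\|_S^2}-2m,$$
*and $\mathrm{Tr}_m=O(m)$ if and only if $-\log S(x)=O(x)$ as $x\to\infty$.*

Linear growth therefore fails for Gompertz laws and for Weibull laws with $\nu>1$. This includes the third example of their Figure 1.

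## 3. Model selection

### 3.1. Procedure

We write $K_h=h^{-1}K(\cdot/h)$ and $K^*(u)=\int e^{-iux}K(x)dx$. We use compactly supported approximations of Pinsker's filter $(1-|u|^s)_+$.

**Lemma 3.1.** *For all integers $s,j\ge1$, there is a bounded kernel $K=K_{s,j}$, supported in some $[-L,L]$ with $L\geq 1$, such that*
$$\int K=1,\qquad \int x^iK=0\ \ (1\le i\le s),\qquad |1-K^*(u)|\le|u|^s,\qquad \|K\|^2\le(1+1/j)\,2sc_s .$$

By Taylor's formula, there is a bounded function $b$ supported in $[-L,L]$ such that
$$K_h*u-u=h^s\,b_h*u^{(s)}. \tag{5}$$
Since $(iv)^sb^*(v)=K^*(v)-1$, we have $|b^*|\le1$ and $b^*(0)=0$. Set $\eta=1/(4j(1+\|b\|_1))$.

Let $K^-$ be the polynomial of degree less than $s$ on $[0,1]$, extended by zero, which has integral one and vanishing moments of orders $1,\dots,s-1$. Let $K^+(x)=K^-(-x)$. These kernels satisfy (5) with functions $b^\pm$ supported in the same unit intervals. Convolution with $K^-$ uses only the past.

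For $n\ge16$, let
$$\ell_n=\log\log n,\qquad n_2=\lfloor n/(2\ell_n)\rfloor,\qquad n_1=n-n_2,\qquad k_n=\lceil\sqrt{\log n}\,\rceil .$$
From the first $n_1$ observations, form $Y(x)=\#\{i\le n_1:Z_i\ge x\}$ and the Nelson-Aalen measure $d\widehat\Lambda$, which puts mass $\delta_i/Y(Z_i)$ at $Z_i$. For $m=(s,j,h,k)$ and $x\ge0$, define
$$\check\lambda_m(x)=\begin{cases}K^+_{\eta h}*d\widehat\Lambda(x)&\text{if }x\le Lh,\\ K_h*d\widehat\Lambda(x)&\text{if }x>Lh\text{ and }Y(x+Lh)\ge(1-\eta)Y(x-Lh),\\ K^-_{\eta h}*d\widehat\Lambda(x)&\text{otherwise,}\end{cases}$$
$$\hat\lambda_m=\min\{(\check\lambda_m)_+,B\}\,\mathbf 1_{\{Y\ge k\}},\qquad B=j(n/k)^{1/(2s+1)}.$$
The efficient kernel is thus used only where the risk set is nearly constant. The parameter $k$ sets the range of estimation.

The collection $\mathcal M_n$ consists of the indices with
$$s,j\le\log n,\qquad h\in\{e^{-i/\log n}:0\le i\le\log^2n\},\qquad k\in\mathcal K_n=\{2^ik_n:i\ge0\}\cap[1,n].$$
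We select $m$ on the remaining observations, with the contrast of Comte *et al.* (2011) and Plancade (2011):
$$\gamma(t)=\frac1{n_2}\sum_{i>n_1}\Big(\int_0^{Z_i}t^2-2\delta_it(Z_i)\Big).$$
With $[t]=\|t\|_\infty+\|t\|^2$, the final estimator is
$$\hat\lambda=\hat\lambda_{\hat m},\qquad \hat m=\arg\min_{m\in\mathcal M_n}\Big\{\gamma(\hat\lambda_m)+\frac{\ell_n^2}{n_2}[\hat\lambda_m]\Big\}.$$
Hold-out selection is classical, see Wegkamp (2003). The penalty is there because the candidates have very different sizes in the tail.

### 3.2. Bound for the integrated risk

Define
$$V_k=\int_0^\tau\lambda\,\min\Big(1,\frac{2nS_Z}k\Big),\qquad U_k=\int_0^\tau\lambda^2S_Z\,\mathbf 1_{\{nS_Z<4k\}} .$$
Roughly, $V_k$ is the cumulative hazard accrued while $k$ individuals remain at risk, and $U_k$ is the price of ignoring what follows. Both upper bounds of Section 2 come from the next result.

**Theorem 3.1.** *Fix $s$, $a$, positive numbers $\bar R,R,\varepsilon$, and a continuous compactly supported function $\phi$. For $n$ large enough, every element of $\mathcal W_s(\bar R,a)$ with $\|\lambda^{(s)}-\phi\|_{S_Z}\le R$ satisfies*
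$$\mathbb E\|\hat\lambda-\lambda\|_{S_Z}^2\le\min_{k\in\mathcal K_n}\Big\{(1+\varepsilon)P_sR^{2\alpha}\Big(\frac{V_k}n\Big)^r+2U_k\Big\}+\varepsilon n^{-r}.$$

## 4. Concluding remarks

Estimating on the whole half-line amounts to dividing the sample size by an observable cumulative hazard. This factor is bounded when follow-up ends before the lifetimes do. It is given by (4) for the usual models, and it is never asymptotically larger than $\log n$.

Our results are asymptotic and concern integer $s$. The remainders vanish slowly, and the sequences $\ell_n$ and $k_n$ were chosen for the proofs rather than for small samples. We do not know whether Laguerre least squares with a data-driven scale can reach the same constants.

## 5. Proofs

We write $w=S_Z$, and $c$ denotes a finite constant which may change from line to line. We use two standard facts.

First, let $N$ count the uncensored observations of a sample with risk process $Y$, and let $dM=dN-Y\lambda\,dx$. For bounded predictable $g$, the variable $\int g\,dM$ is centered with variance $\mathbb E\int g^2Y\lambda$, and
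$$\mathbb E\exp\Big(\int g\,dM-\int(e^g-1-g)Y\lambda\Big)\le1; \tag{6}$$
see Andersen *et al.* (1993).

Second, we use the van Trees inequality (Gill and Levit, 1995). Let a real parameter have an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. If the model is regular with information at most $I$, the Bayes quadratic risk is at least $1/(I+I_0)$.

Since $S_C$ is nonincreasing, $w(y)\ge w(x)\exp(\int_y^x\lambda)$ for $y\le x$. Hence $\int\lambda\mathbf 1_{\{u<w\le v\}}\le\log(v/u)$, and for every measurable $\psi\ge0$,
$$\int_0^\tau\lambda\,\psi(w)\le\int_0^1\psi(v)\frac{dv}v. \tag{7}$$

### 5.1. Proof of Lemma 2.1

Let $I\subset[0,\tau)$ be an interval of length $\ell$. Taylor's formula and the equivalence of norms on polynomials give, for $x\in I$ and $0\le i<s$,
$$|\lambda^{(i)}(x)|\le c'\Big(\ell^{-i-1}\int_I\lambda+\ell^{s-i-1/2}\|\lambda^{(s)}\mathbf 1_I\|\Big), \tag{8}$$
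where $c'\ge s$ depends only on $s$. Set
$$\mu=\max_{0\le i<s}|\lambda^{(i)}|^{1/(i+1)},\qquad \Phi=\mu^{2s+1}w.$$
It suffices to bound $\Phi$. For $I=[0,a]$, we have $\int_I\lambda\le\log(1/a)$ and $\|\lambda^{(s)}\mathbf 1_I\|^2\le R^2/a$. Thus $\mu\le c''(s,R,a)$ on $[0,a]$.

Choose $D\ge1$ such that $e^{D/(2c')}(2c'D^s)^{-2s-1}\ge2$, and let $A=(2c'D^s)^2$. We claim that
$$\Phi(x)\ge AR^2\ \text{ and }\ y:=x-D/\mu(x)\ge0\quad\Longrightarrow\quad\Phi(y)\ge2\Phi(x). \tag{9}$$
To prove it, let $u(t)=\mu(x)^{-1}\lambda(x+t/\mu(x))$ on $[-D,0]$. Then $\max_{i<s}|u^{(i)}(0)|=1$, and
$$\int_{-D}^0(u^{(s)})^2=\mu(x)^{-2s-1}\int_y^x(\lambda^{(s)})^2\le\frac{R^2}{\Phi(x)}\le\frac1A .$$
Inequality (8), applied to $u$, gives $1\le c'D^{-1}\int u+1/2$. Therefore $\int_y^x\lambda=\int u\ge D/(2c')$, and $w(y)\ge e^{D/(2c')}w(x)$.

Taylor's formula at $-D$ gives $1\le c'D^s\max_{i<s}|u^{(i)}(-D)|+1/2$. Therefore $\mu(y)\ge\mu(x)/(2c'D^s)$. By the choice of $D$, (9) follows.

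Now fix $T<\tau$. The supremum of $\Phi$ on $[0,T]$ is finite, and we may assume that it is positive. Take $x\le T$ at which $\Phi$ exceeds half of this supremum. The conclusion of (9) is impossible at $x$, so either $\Phi(x)<AR^2$ or $x\mu(x)<D$. In the second case, $\mu(x)\le\max(c'',D/a)$. Both bounds are independent of $T$. □

### 5.2. Proof of Lemma 3.1

We have $(2\pi)^{-1}\int(1-|u|^s)_+^2du=2sc_s$. Take an even $g\in C_c^\infty$, equal to one near zero, such that $(1-|u|^s)_+\le g\le1$ and $\|g\|^2/(2\pi)$ is close to $2sc_s$. Its inverse Fourier transform $K^0$ is a Schwartz function with the required moments.

Let $K^1=K^0\mathbf 1_{[-L,L]}+Q_L\mathbf 1_{[-1,1]}$, where $Q_L$ is the polynomial of degree at most $s$ which restores the moments of orders $0,\dots,s$. As $L\to\infty$, $Q_L\to0$. Hence $\|K^1\|\to\|K^0\|$ and $\epsilon_L:=\int|x|^s|K^1-K^0|\to0$.

Taylor's formula gives $|(K^1)^*(u)-g(u)|\le\epsilon_L|u|^s$. The kernel $K^1_t$ with $t=(1+\epsilon_L)^{-1/s}$ is therefore suitable for large $L$. □

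### 5.3. Proof of Theorem 3.1

We rely on two lemmas. The first one bounds the risk of a single candidate.

**Lemma 5.1.** *In the setting of Theorem 3.1, there is a sequence $\varepsilon_j\to0$ with the following property. For each fixed $j\ge c_*(s,\bar R,a)$, uniformly over the class, over $k\in\mathcal K_n$ and over $h\le k_nn^{-\alpha}$,*
$$\mathbb E\|\hat\lambda_m-\lambda\|_w^2\le(1+\varepsilon_j+o(1))\Big(R^2h^{2s}+\frac{2sc_sV_k}{nh}\Big)+U_k+o(n^{-r}).$$

The second one is an oracle inequality whose remainder involves only the size of the candidate used for comparison.

**Lemma 5.2.** *For each $\varepsilon>0$ there is $c_\varepsilon$ such that the following holds. Let $t_1,\dots,t_D$ be deterministic functions vanishing outside $[0,T)$, with $T\le\tau$, and let $\lambda_T=\lambda\mathbf 1_{[0,T)}$. Assume that $[\lambda_T]$ and all $[t_i]$ are finite. Let $\hat\imath$ minimize $\gamma(t_i)+\kappa[t_i]/n_2$, where $\kappa\ge c_\varepsilon\log(2D)$. Then, for every $i$,*
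$$\mathbb E\|t_{\hat\imath}-\lambda\|_w^2\le(1+\varepsilon)\|t_i-\lambda\|_w^2+c_\varepsilon\frac{\kappa}{n_2}\big([t_i]+[\lambda_T]\big).$$

*(i) Choice of a candidate.* Fix $j$ large and $\varepsilon'>0$ small, and let $k\in\mathcal K_n$. Let $h$ be the grid point closest to $(c_s(V_k+\varepsilon')/(nR^2))^\alpha$. By (7), $V_k\le1+\log(2n)$. Since $\alpha\le1/3$, we have $h\le k_nn^{-\alpha}$ for large $n$. For $m=(s,j,h,k)$, Lemma 5.1 gives
$$\mathbb E\|\hat\lambda_m-\lambda\|_w^2\le(1+\varepsilon_j+o(1))P_sR^{2\alpha}\Big(\frac{V_k+\varepsilon'}n\Big)^r+U_k+o(n^{-r}). \tag{10}$$

*(ii) Selection.* Let $T$ be the $k_n$-th largest of $Z_1,\dots,Z_{n_1}$. All candidates vanish beyond $T$, and their values at $T$ almost surely do not affect $\gamma$. Since $\log|\mathcal M_n|=O(\ell_n)$, Lemma 5.2 applies conditionally on the first subsample, with $\kappa=\ell_n^2$. It remains to bound its last term, in which $\kappa/n_2\le c\ell_n^3/n$.

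Let $W=w(T-)$, with $w(0-)=1$. The event $\{W<v\}$ requires $k_n$ observations in a half-line of probability at most $v$. The inequalities of Markov and Chernoff give
$$\mathbb P(W<v)\le nv/k_n,\qquad \mathbb P\big(W<k_n/(2n)\big)\le e^{-k_n/6}.$$
Lemma 2.1 and (7) give $[\lambda_T]\le cW^{-\alpha}$, whose expectation is at most $c(n/k_n)^\alpha$. Also, $\|\hat\lambda_m\|_\infty\le B\le j(n/k_n)^\alpha$.

If $W\ge k_n/(2n)$, then
$$\|\hat\lambda_m\|^2\le2\|\lambda_T\|^2+(4n/k_n)\|\hat\lambda_m-\lambda\|_w^2.$$
In all cases, $\|\hat\lambda_m\|^2\le cB\widehat\Lambda(\infty)\le cB\log n$, and $e^{-k_n/6}\log n\to0$.

The expectation of the last term of Lemma 5.2 is thus at most
$$c\,\ell_n^3k_n^{-\alpha}n^{-r}+c\,\ell_n^3k_n^{-1}\,\mathbb E\|\hat\lambda_m-\lambda\|_w^2 .$$
Since $\ell_n^3k_n^{-\alpha}\to0$, the theorem follows from (10). □

**Proof of Lemma 5.1.** Here the constants $c$ may depend on $j$. Note that $B/n=jn^{-r}k^{-\alpha}=o(n^{-r})$. By Lemma 2.1, $\lambda\le B$ on $\{nw\ge4k\}$.

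*(i) Decomposition of the loss.* For $Lh<x<\tau$, set
$$q(x)=1-\frac{w(x+Lh)}{w(x-Lh)},\qquad \hat q(x)=1-\frac{Y(x+Lh)}{Y(x-Lh)},$$
$$F_x=\{Y(x-Lh)\ge k,\ |\hat q(x)-q(x)|\ge\eta/2\}.$$
If $q(x)\le2\eta$, the window $[x-Lh,x+Lh]$ lies in $[0,\tau)$, and we define
$$\beta(x)=K_h*\lambda(x)-\lambda(x),\qquad \zeta(x)=\int K_h(x-y)\frac{\mathbf 1_{\{Y(y)\ge k/2\}}}{Y(y)}dM(y).$$
For all $Lh<x<\tau$, define $\beta^-$ and $\zeta^-$ in the same way with $K^-_{\eta h}$.

Suppose that $Y(x)\ge k$ and that $F_x$ does not occur. If the two-sided kernel is used, then $q(x)\le2\eta$ and $Y\ge k/2$ on the window, so that $\check\lambda_m-\lambda=\beta+\zeta$ at $x$. Otherwise, $q(x)>\eta/2$ and $\check\lambda_m-\lambda=\beta^-+\zeta^-$ at $x$.

Clipping reduces the error if $\lambda\le B$, and leaves an error at most $\lambda$ if $\lambda>B$. Hence, at $x$,
$$(\hat\lambda_m-\lambda)^2\le\lambda^2\mathbf 1_{\{nw<4k\text{ or }Y<k\}}+B^2\mathbf 1_{F_x}+(\beta+\zeta)^2\mathbf 1_{\{q\le2\eta\}}+(\beta^-+\zeta^-)^2\mathbf 1_{\{q>\eta/2\}}. \tag{11}$$
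Let $\mathbb T_1,\dots,\mathbb T_4$ be the expected integrals of these four terms against $w$. The first integral is taken over all of $[0,\tau)$.

*(ii) Study of $\mathbb T_3$, the main term.* If $q(x)\le2\eta$, then $|\sqrt{w(x)/w(y)}-1|\le2\eta$ for $y$ in the window. Let $g=(\lambda^{(s)}-\phi)\sqrt w\,\mathbf 1_{[0,\tau)}$. By (5), on $\{q\le2\eta\}$,
$$h^{-s}|\beta|\sqrt w\le|b_h*g|+2\eta\,|b_h|*|g|+|b_h*\phi| .$$
We have $\|b_h*g\|\le R$ because $|b^*|\le1$, and $\|b_h*\phi\|\to0$ because $b^*(0)=0$. The squared bias is thus at most $((1+1/j)R+o(1))^2h^{2s}$.

Next, $\zeta(x)$ is centered with variance $\int K_h^2(x-y)\lambda(y)e(y)dy$, where $e=\mathbb E(Y^{-1}\mathbf 1_{\{Y\ge k/2\}})$. Clearly $e\le2/k$. Moreover,
$$e\le(1+2/k)\,\mathbb E\frac1{Y+1}\le\frac{1+2/k}{n_1w}.$$
Consequently,
$$we\le\frac{1+o(1)}n\min(1,2nw/k). \tag{12}$$
On the window, $w(x)\le w(y)/(1-2\eta)$. By Fubini's theorem, the variance part of $\mathbb T_3$ is at most
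$$(1+o(1))\frac{\|K\|^2V_k}{(1-2\eta)nh}.$$

*(iii) Study of $\mathbb T_1$.* If $nw\ge4k$, Chernoff's bound gives $\mathbb P(Y<k)\le e^{-nw/16}$. By (7),
$$\mathbb T_1\le U_k+B\int\lambda we^{-nw/16}\le U_k+16B/n .$$

*(iv) Study of $\mathbb T_2$.* For almost every $x$, given $Y(x-Lh)=l$, the variable $l\hat q$ is binomial $(l,q)$. Its fourth central moment is at most $4l^2q$. Furthermore,
$$\mathbb E(Y^{-2}\mathbf 1_{\{Y\ge k\}})\le\min\{k^{-2},6(n_1w)^{-2}\}\le c(k+nw)^{-2}.$$
With $y=x-Lh$, Markov's inequality then yields
$$w(x)\mathbb P(F_x)\le c\,\frac{w(y)-w(y+2Lh)}{(k+nw(y))^2}\le c\,\{G(w(y))-G(w(y+2Lh))\},$$
where $G(v)=\int_0^v(k+nt)^{-2}dt\le1/(nk)$. The integral in $y$ telescopes, so that
$$\mathbb T_2\le cB^2h/(nk)\le cn^{-r}k^{-2\alpha}=o(n^{-r}).$$

*(v) Study of $\mathbb T_4$.* The backward kernel involves only points $y\le x$, where $w(y)\ge w(x)$. The squared bias is therefore at most $\|b^-\|_1^2(\eta h)^{2s}\bar R^2$.

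By (12), the variance part is at most $c(nh)^{-1}\int_{\mathcal B}\lambda\min(1,nw/k)$. Here $\mathcal B$ is the set of $y$ such that $q(x)>\eta/2$ for some $x\in[y,y+\eta h]$.

Let $\varrho=1-\eta/2$, and consider the intervals $I_l=\{\varrho^{l+1}<w\le\varrho^l\}$, $l\ge0$. Every point of $\mathcal B\cap I_l$ lies within $2Lh$ of an endpoint of $I_l$, so this set has measure at most $4Lh$. By Lemma 2.1, the variance part is at most
$$\frac cn\sum_{l\ge0}\varrho^{-l\alpha}\min(1,n\varrho^l/k)\le\frac cn\Big(\frac nk\Big)^\alpha=o(n^{-r}).$$

*(vi) The interval $[0,Lh]$.* For large $n$, $2Lh\le a$. On $[0,a]$ we have $w\ge a$ and $\lambda\le c$. Define $\beta^+$ and $\zeta^+$ with the kernel $K^+_{\eta h}$ and the indicator $\mathbf 1_{\{Y\ge1\}}$. The loss is at most the first term of (11), plus
$$B^2\mathbf 1_{\{Y(a)=0\}}+(\beta^++\zeta^+)^2.$$
We have $\mathbb P(Y(a)=0)\le(1-a)^{n_1}$ and $\mathbb E(Y^{-1}\mathbf 1_{\{Y\ge1\}})\le2/(n_1a)$ on $[0,a]$. These two terms therefore contribute at most $\|b^+\|_1^2(\eta h)^{2s}\bar R^2/a+c/n$.

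The functions $b^\pm$ do not depend on $j$, and $\eta\le1/(4j)$. Summing the bounds gives the lemma. □

**Proof of Lemma 5.2.** In this proof, $n$, $M$ and $\|\cdot\|_n$ refer to the second subsample. Let $\epsilon\in(0,1/4)$ and $\bar v>[\lambda_T]$. Set
$$u_l=t_l-\lambda_T,\qquad v_l=[t_l]+\bar v,\qquad \nu(u)=n^{-1}\int u\,dM.$$
Then $\|u_l\|_\infty\le v_l$ and $\|u_l\|^2\le2v_l$. Up to a term independent of $l$, $\gamma(t_l)=\|u_l\|_n^2-2\nu(u_l)$.

*(i) Martingale term.* Let $z_l=\log(1+\epsilon v_l/\bar v)\ge\epsilon/2$. For $|x|\le z_l$, we have $e^x-1-x\le x^2(e^{z_l}-1)/z_l$. Applying (6) to $g=\pm z_lu_l/v_l$ gives
$$\mathbb P\big(|\nu(u_l)|-\epsilon\|u_l\|_n^2>y\big)\le2e^{-nz_ly/v_l}.$$
Let $\Delta=\max_l\big(|\nu(u_l)|-\epsilon\|u_l\|_n^2-\kappa v_l/(4n)\big)_+$. Since $v_l/z_l\le2\bar ve^{z_l}/\epsilon^2$,
$$\mathbb E\Delta^2\le\sum_l4\Big(\frac{v_l}{nz_l}\Big)^2e^{-\kappa z_l/4}\le\frac{16D\bar v^2}{\epsilon^4n^2}e^{-(\kappa/4-2)\epsilon/2}\le\frac{\bar v^2}{n^2},$$
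provided that $\kappa/\log(2D)$ is large enough. The definition of $\hat\imath$ yields
$$(1-2\epsilon)\|u_{\hat\imath}\|_n^2+\frac{\kappa v_{\hat\imath}}{2n}\le Q:=(1+2\epsilon)\|u_i\|_n^2+\frac{3\kappa v_i}{2n}+4\Delta. \tag{13}$$

*(ii) Comparison of the norms.* The quantity $\|u_l\|_n^2$ is an average of i.i.d. variables with values in $[0,2v_l]$ and mean $\|u_l\|_w^2$. Hence $\mathbb E\|u_i\|_n^4\le(\|u_i\|_w^2+v_i/n)^2$, and
$$(\mathbb EQ^2)^{1/2}\le(1+2\epsilon)\|u_i\|_w^2+c\kappa v_i/n .$$
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, with Chernoff's method at parameter $\epsilon/v_l$, gives
$$\mathbb P\Big((1-\epsilon)\|u_l\|_w^2>\|u_l\|_n^2+\frac{v_ly}{\epsilon n}\Big)\le e^{-y}.$$
Let $\Gamma$ be the smallest $y\ge0$ for which none of these $D$ events occurs. Then $(\mathbb E\Gamma^2)^{1/2}\le\log D+2$. By (13),
$$(1-\epsilon)\|u_{\hat\imath}\|_w^2\le\Big(\frac1{1-2\epsilon}+\frac{2\Gamma}{\epsilon\kappa}\Big)Q .$$
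Apply the Cauchy-Schwarz inequality, taking $\epsilon$ small and then $\kappa/\log(2D)$ large. Finally, add $\|\lambda-\lambda_T\|_w^2$ to both sides and let $\bar v\downarrow[\lambda_T]$. □

### 5.4. Proof of Theorem 2.2

Let $w_0=S_0S_C$, $g_0=\lambda_0w_0$ and $E_n(A)=\{g_0\ge An^{-r}\}$. Throughout $\mathcal V_s(R,\rho)$, the endpoint $\tau$ is the same, and
$$|w/w_0-1|\le\rho,\qquad\lambda\le3\lambda_0,\qquad|\Lambda-\Lambda_0|\le2\rho .$$
Also, $H_n\uparrow\Lambda_0(\tau)>0$. This limit is infinite exactly when $\tau=\tau_0$.

*(i) Consequences of (3).* Near $\tau_0$, $(\log\lambda_0)'=-(\xi+o(1))\lambda_0$, and $\xi>-1/3$. So there is $x_0<\tau_0$ such that $1/\lambda_0$ is Lipschitz and $(\log f_0)'\le-\lambda_0/2$ on $[x_0,\tau_0)$. Thus
$$g_0(x)\le g_0(y)e^{-(\Lambda_0(x)-\Lambda_0(y))/2},\qquad x_0\le y\le x<\tau_0. \tag{14}$$
Moreover, $\lambda_0\le cS_0^{-\alpha'}\le cw_0^{-\alpha'}$ for some $\alpha'\in(0,\alpha)$, so that $g_0\le cw_0^{1-\alpha'}$. Since $r<1-\alpha'$, there is $\epsilon_0>0$ such that, for large $n$,
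$$w_0\ge n^{-1+\epsilon_0}\quad\text{and}\quad\lambda_0\le cn^{\alpha'}\quad\text{on }E_n(1). \tag{15}$$
In particular, $H_n\le\log n$ by (7).

For fixed $A\ge1$, we also have
$$\int_{E_n(A)}\lambda_0\sim H_n. \tag{16}$$
If $\tau<\tau_0$, both sides converge to $\Lambda_0(\tau)$. If $\tau=\tau_0$, their difference is at most $\Lambda_0(x_0)+2\log A$ by (14), while $H_n\to\infty$.

*(ii) Upper bound.* The class $\mathcal V_s(R,\rho)$ is contained in some $\mathcal W_s(\bar R,a)$. Choose $\phi$ close to $\lambda_0^{(s)}$ in $\mathbb L^2(w_0)$. Theorem 3.1 then applies with a radius arbitrarily close to $R$, and it remains to choose $k$.

If $\tau<\tau_0$, take $k=k_n$. Then $V_k\le\Lambda_0(\tau)+2\rho$. Since $\lambda$ is uniformly bounded on $[0,\tau)$, (7) gives $U_k\le ck_n/n$.

If $\tau=\tau_0$, let $T=\sup E_n(1)$ and $v=w_0(T-)$. For large $n$, (14) gives $x_0<T<\tau$ and $[x_0,T)\subset E_n(1)$. By (15), there is $k\in\mathcal K_n$ with $nv/16<k\le nv/8$. Then $\{nw<4k\}\subset[T,\infty)$, and (14) gives
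$$U_k\le c\int_T^\tau\lambda_0g_0\le cn^{-r}.$$
By (7), $V_k\le\Lambda(T)+2nw(T)/k\le H_n+c$. Since $H_n\to\infty$, the upper bound follows.

*(iii) Ingredients of the lower bound.* We use Pinsker's least favorable variances together with the van Trees inequality, as in Belitser and Levit (1995). Fix $\epsilon\in(0,\rho/2)$.

Let $p\in(0,1)$, and take $\chi\in C_c^\infty(0,1)$ with $\sum_{z\in\mathbb Z}\chi^2(\cdot+zp)=1$. Let $P$ be a $p$-periodic trigonometric polynomial with angular frequencies at most $\omega$. Then $\|\chi P\|^2=\int_0^pP^2$, and Leibniz's rule gives
$$\|(\chi P)^{(s)}\|\le\big(\omega^s+c(1+\omega)^{s-1}\big)\|\chi P\|.$$
For $\omega=\pi(i+1)/p$, the functions $\chi P$ form a space of dimension at least $i+1$. We can therefore pick in it a unit vector $\varphi_i$ orthogonal to $1,\varphi_1,\dots,\varphi_{i-1}$. It satisfies $\|\varphi_i^{(s)}\|\le(1+o(1))(\pi i/p)^s$ as $i\to\infty$.

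Set $t_i^2=(J/i)^s-1$ for $1\le i<J$. Choose $p$ close to one, and then $J$ large. Riemann sums give
$$\sum_{i<J}t_i^2\|\varphi_i^{(s)}\|^2\le(1+\epsilon)c_s(\pi J)^{2s+1},\qquad\sum_{i<J}\frac{t_i^2}{1+t_i^2}\ge(1-\epsilon)(2s+1)c_s\pi J. \tag{17}$$

Finally, fix a smooth symmetric compactly supported density with variance at most one and Fisher information at most $1+\epsilon$. One is obtained by smoothly truncating the square root of the Gaussian density, then normalizing and rescaling. Let $\omega_{li}$ be i.i.d. with this density.

*(iv) Choice of the cells.* Set
$$h^{2s+1}=(1+2\epsilon)^2\frac{c_sH_n}{nR^2},\qquad d=\pi Jh,\qquad\mu_n=d\sup_{E_n(1)}\lambda_0 .$$
By (15), $\mu_n\log n\to0$. Let $A\ge4$ be a constant, to be chosen below. We retain the cell $[ld,(l+1)d)$ if it meets $E_n(A)$ and if both $w_0$ and $\lambda_0$ satisfy $\sup\le(1+\epsilon)\inf$ on it. Let $w_{(l)}$ and $\lambda_{(l)}$ be the two infima.

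The retained cells lie in $E_n(1)$, which has finite measure, so there are finitely many. Summing over them, we claim that
$$\frac{1-o(1)}{1+\epsilon}H_n\le\sum_l\lambda_{(l)}d\le H_n. \tag{18}$$
By (16), it suffices to show that the integral of $\lambda_0$ over the discarded part of $E_n(A)$ tends to zero. There are three cases.

- By (15) and monotonicity, only $O(\log n)$ cells meeting $E_n(A)$ violate the condition on $w_0$. They contribute $O(\mu_n\log n)$.
- On a cell contained in $[x_0,\tau)$ and meeting $E_n(A)$, the ratio $\sup\lambda_0/\inf\lambda_0$ is $1+O(\mu_n)$, because $1/\lambda_0$ is Lipschitz. So the condition on $\lambda_0$ holds.
- The other cells lie in a fixed compact subset of $[0,\tau_0)$. By continuity, each point where $\lambda_0>0$ eventually belongs to a cell satisfying the condition on $\lambda_0$. Dominated convergence applies.

*(v) The prior.* Let $\varphi_{li}=d^{-1/2}\varphi_i(\cdot/d-l)$, and define
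$$\lambda_\theta=\lambda_0+\sum_{l}\sum_{i<J}\theta_{li}\varphi_{li},\qquad\theta_{li}=\sigma_lt_i\omega_{li},\qquad\sigma_l^2=\frac{\lambda_{(l)}}{nw_{(l)}}.$$
Since $nd\ge n^r/c$, on the cell $l$ we have
$$|\lambda_\theta-\lambda_0|\le c\lambda_{(l)}\big(nd\lambda_{(l)}w_{(l)}\big)^{-1/2}\le cA^{-1/2}\lambda_{(l)},$$
with $c$ independent of $A$. Choose $A$ so that this is at most $\epsilon\lambda_{(l)}$.

Each $\varphi_i$ has integral zero, so $\|\Lambda_\theta-\Lambda_0\|_\infty\le\mu_n$. Hence $w_\theta/w_0\to1$ uniformly, and $|f_\theta-f_0|\le\rho f_0$ for large $n$. Moreover,
$$\|(\lambda_\theta-\lambda_0)^{(s)}\|_{w_\theta}^2\le\mathcal Q:=\frac{1+2\epsilon}{nd^{2s+1}}\sum_l\lambda_{(l)}d\,\Big\|\sum_it_i\omega_{li}\varphi_i^{(s)}\Big\|^2 .$$
By (17) and (18), $\mathbb E\mathcal Q\le R^2(1+\epsilon)/(1+2\epsilon)<R^2$. The squared norms in the sum are i.i.d. and bounded, so $\mathrm{Var}\,\mathcal Q\le c\mu_n/H_n\to0$. Therefore $\lambda_\theta\in\mathcal V_s(R,\rho)$ with prior probability tending to one.

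*(vi) The Bayes risk.* Let $\tilde\lambda$ be an estimator, which we may assume square integrable on the retained cells. Let $\tilde\theta_{li}$ be $\langle\tilde\lambda-\lambda_0,\varphi_{li}\rangle$, clipped to the range of $\theta_{li}$. Bessel's inequality gives
$$\|\tilde\lambda-\lambda_\theta\|_{w_\theta}^2\ge(1-o(1))\mathcal D,\qquad\mathcal D=\sum_{l,i}w_{(l)}(\tilde\theta_{li}-\theta_{li})^2 .$$
Because of the clipping, $\mathcal D\le cH_n/(nh)$. The maximal risk is thus at least $\bar{\mathbb E}\mathcal D-o(H_n/(nh))$, where $\bar{\mathbb E}$ integrates over both the prior and the data.

The likelihood of one observation is proportional to $\lambda_\theta(Z)^\delta e^{-\Lambda_\theta(Z)}$. It is smooth in $\theta_{li}$, with bounded score $\int(\varphi_{li}/\lambda_\theta)dM$. The information of the sample on $\theta_{li}$ is therefore
$$n\int\frac{\varphi_{li}^2w_\theta}{\lambda_\theta}\le\frac{1+2\epsilon}{1-\epsilon}\,\sigma_l^{-2}.$$
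The van Trees inequality, applied conditionally on the other coordinates, yields
$$\bar{\mathbb E}(\tilde\theta_{li}-\theta_{li})^2\ge\frac{1-\epsilon}{1+2\epsilon}\,\sigma_l^2\,\frac{t_i^2}{1+t_i^2}.$$
Summing, and using (17) and (18), we obtain for large $n$
$$\bar{\mathbb E}\mathcal D\ge(1-O(\epsilon))(2s+1)\frac{c_sH_n}{nh}=(1-O(\epsilon))P_sR^{2\alpha}\Big(\frac{H_n}n\Big)^r .$$
Letting $\epsilon\to0$ gives the lower bound. □

### 5.5. Proof of Theorem 2.1

For the upper bound, apply Theorem 3.1 with $\phi=0$, $\bar R=R$ and $k=k_n$. By (7) and Lemma 2.1,
$$V_k\le1+\log(2n),\qquad U_k\le c_*\int_0^{4k_n/n}v^{r-1}dv=o\big((\log n/n)^r\big).$$

For the lower bound, it suffices to treat a fixed $S_C$ as in the statement. Choose $\vartheta>0$ and $\rho\in(0,1/2]$ such that $(1-\rho)e^{-\vartheta a}S_C(a)\ge a$. Let $p>2s+1$. Take a smooth function $\psi\ge0$ on $(-\infty,1)$, vanishing on $(-\infty,0]$ and equal to $p/(1-x)$ on $[1/2,1)$. For $x_1>a$, define
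$$\lambda_0(x)=\vartheta+\psi(x-x_1),\qquad\tau_0=x_1+1 .$$

Near $\tau_0$, the function $(\lambda_0^{(s)})^2S_0$ is of order $(\tau_0-x)^{p-2s-2}$, which is integrable. Hence $\int(\lambda_0^{(s)})^2S_0\le ce^{-\vartheta x_1}$, with $c$ independent of $x_1$. Condition (3) holds with $\xi=-1/p$.

For any $R'<R$, the class $\mathcal V_s(R',\rho)$ is therefore contained in $\mathcal W_s(R,a)$ once $x_1$ is large enough. Since $S_C(\tau_0)>0$, (4) holds with $\gamma=0$, that is, $H_n\sim r\log n/(1-1/p)$. Apply Theorem 2.2, and then let $R'\uparrow R$ and $p\downarrow2s+1$. □

### 5.6. Proof of Proposition 2.1

Under every element of the class, all observations are at most $T=2\log n$ with probability at least $1/2$. On this event, the function $t=x^{m-1}e^{-x}$ satisfies
$$\frac{\|t\|_n^2}{\|t\|^2}\le\frac{(2T)^{2m-1}}{(2m-1)!}.$$
The right side is smaller than $n^{-p}$ for all $m>m_n:=\lceil c\log n\rceil$, with $c$ depending on $p$. So $\tilde\lambda\in\mathcal S_{m_n}$ on this event.

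Take $\varphi_1$ as in Section 5.4. The functions $\varphi_1((m_n+1)x-l)$, $0\le l\le m_n$, have disjoint supports in $[0,1]$. Their span contains a function $u$ orthogonal to $\mathcal S_{m_n}$ with $\|u^{(s)}\|=R$. This function satisfies $\int u=0$, $\|u\|\asymp m_n^{-s}$ and $\|u\|_\infty\le cm_n^{1/2-s}\to0$.

Thus $\lambda=1+u$ belongs to $\mathcal V_s(R,\rho)$ for large $n$. For every $t\in\mathcal S_{m_n}$, orthogonality gives $\int_0^1(t-\lambda)^2\ge\|u\|^2$. Since $w\ge1/(2e)$ on $[0,1]$, the result follows. □

### 5.7. Proof of Proposition 2.2

Let $e_i=Q_ie^{-x}$, with $\deg Q_i=i<m$, be orthonormal for the weight $S$. The function $e_i'+e_i=Q_i'e^{-x}$ is orthogonal to $e_i$. Integration by parts gives
$$\int e_i^2f=e_i(0)^2+2\int e_ie_i'S=e_i(0)^2-2 .$$
The identity follows, because $\sum_ie_i(0)^2=\sup_{t\in\mathcal S_m}t(0)^2/\|t\|_S^2$.

For $S(x)=e^{-\vartheta x}$, we have $\mathrm{Tr}_m=\vartheta m$, so this supremum equals $(2+\vartheta)m$. By comparison of the weights, $S(x)\ge e^{-\vartheta x}/c$ implies $\mathrm{Tr}_m=O(m)$.

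Conversely, assume that $-A^{-1}\log S(A)\to\infty$ along a sequence $A\to\infty$. Fix $D\ge1$ and let $m=\lceil DA\rceil$. With $L_i$ the Legendre polynomials, set
$$Q(x)=m^{-2}\sum_{i<m}(2i+1)L_i(1-2x/A).$$
Then $Q(0)=1$, $\int_0^AQ^2=A/m^2$, and $|Q(x)|\le(4x/A)^m$ for $x\ge A$. For large $A$ in the sequence,
$$\int_A^\infty Q^2e^{-2x}S\le S(A)(4m/A)^{2m}\le A/m^2 .$$
Taking $t=Qe^{-x}$, we obtain $\mathrm{Tr}_m+2m\ge m^2/(2A)\ge Dm/2$. Since $D$ is arbitrary, $\mathrm{Tr}_m/m$ is unbounded. □
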